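\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\ba}{\mathbf a}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sign}{\operatorname{sign}}

\title{Exponential Separation between Top-Down and All Bottom-Up Forecasters in the Dirichlet Proportions Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical forecasting asks for coherent predictions of time series that add up along a tree, and a basic design choice is whether to work from the root down or from the leaves up. Das, Kong, Paria and Sen proved that, for one parent with $K$ children and $d$ covariates, a top-down estimator can beat child-by-child least squares by a factor of $\min(K,d)$. In this paper we compare the top-down estimator with \emph{every} learner that fits each leaf separately, on trees of any depth. We show that the top-down estimator is locally asymptotically minimax, with the exact constant. For Dirichlet proportions we determine the risk of the best bottom-up learner, up to a factor that depends only on the signal-to-noise ratio. At depth one the $\min(K,d)$ gap is specific to least squares. On deeper trees there is a gap that no bottom-up learner can close. It grows exponentially with the depth, persists when the proportions are known to be Dirichlet, and can reach $K^{1-o(1)}$ for $K$ leaves even when $d=1$. Finally, we prove a finite-sample separation for predicted future proportions, an extension that Das et al.\ left open.
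\end{abstract}

\section{Introduction}

Many forecasting problems involve series that are sums of other series. A retailer records sales by item, by department and in total, and needs predictions at all three levels that agree with one another. The two oldest ways to get this agreement are to forecast each leaf and add the results (bottom-up), or to forecast the total and divide it according to estimated proportions (top-down) \citep{shlifer,gross}. The second has returned to use in recent probabilistic forecasters \citep{das,zambon}.

The theoretical case for it in a regression setting was made by \citet[Theorem 4.1 and Corollary 4.2]{das}. Their root follows a $d$-dimensional linear model and is divided among $K$ children by random proportions. They compute the excess risk of a top-down estimator and bound from below that of ordinary least squares (OLS) fitted to each child. For Dirichlet proportions the ratio is $\Omega(\min(K,d))$.

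That result compares two particular estimators, on a single family, with proportions whose law is constant in time. It does not say whether a better bottom-up method would remove the gap, or whether the top-down estimator can be improved. Later work includes risk upper bounds for coherent kernel regression \citep{yang} and a study of what reconciliation gains by pooling information \citep{nguyen}. To our knowledge, both questions have remained open.

In this paper we answer them, on arbitrary trees. Consider the complete $b$-ary tree of depth $L$, with $K=b^L$ leaves. Give every family the law $\Dir(1/b,\dots,1/b)$ used by Das et al., and take Gaussian noise whose variance $\sigma^2$ equals that of the signal. As the sample size $n$ grows, the total excess risk over the leaves has the following order, in units of $\sigma^2/(nK)$.
\begin{center}
\begin{tabular}{ll}
\toprule
Bottom-up least squares & $d\cdot\big(\frac{b+1}{2}\big)^L$\\[3pt]
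Best bottom-up learner & $d+\big(\frac{b+1}{2}\big)^L$\\[3pt]
Top-down, and best learner of any kind & $d+bL$\\
\bottomrule
\end{tabular}
\end{center}
For $L=1$, the first and last rows give the ratio $\min(K,d)$, but the last two rows have the same order. As the depth increases, the last two rows separate exponentially.

The main work is the lower bound in the middle row. A leaf sees only the product of the proportions along its path. An average of products is known to be far noisier than a product of averages \citep{goodman,kuntz}, but a learner might hope to do better by using the product structure. We show that it cannot. The least favorable change in the law of a product of beta variables can be produced exactly by a bounded tilt of one factor. On deep trees it can also be produced, up to an exponentially small error, by changing only the Dirichlet parameters.

Additionally, we let the mean proportions depend on the past and on the covariates. We give a top-down guarantee that needs no stationarity or mixing, together with a finite-sample lower bound for all bottom-up learners.

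\section{Background}

We observe covariates $\x_t\in\R^d$ and values $y_{t,v}$ at times $t=1,\dots,n$, where $v$ ranges over the nodes of a tree. We write $|\cdot|$ for the Euclidean norm. The letter $C$ denotes an absolute constant unless a dependence is stated.

{\bf Hierarchy.} The root is $0$, the depth is $L$, and $\cB$ is the set of $K$ leaves. Each internal node $u$ has a set $\cL(u)$ of at least two children, and $(u,\cL(u))$ is called a \emph{family}. We write $i\preceq v$ if $i\neq0$ lies on the path from the root to $v$, including $v$ itself.

{\bf Coherency.} The data satisfy $y_{t,u}=\sum_{v\in\cL(u)}y_{t,v}$. Forecasts are \emph{coherent} if they satisfy the same equations. Any forecasts for the leaves extend to coherent ones by summation.

Appendix~\ref{app:related} discusses related work and the origin of the tools we use.

\section{The Model}

We use the regression model of \citet{das}, with one random split per family.

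{\bf Modeling the Root.} Let $\x_t\sim N(0,\Sigma)$ with $\Sigma\succ0$, and let $y_{t,0}=\theta_0^\top\x_t+\eta_t$. The noise has mean $0$ and variance $\sigma^2>0$. The signal has variance $\rho^2=\theta_0^\top\Sigma\theta_0>0$.

{\bf Modeling Proportions.} Each internal node $u$ draws a vector $\ba_{t,u}=(a_{t,v})_{v\in\cL(u)}$ from a law $Q_u$ on the simplex, and $y_{t,v}=a_{t,v}y_{t,u}$. Covariates, noise and splits are mutually independent and i.i.d.\ over time. We assume $p_v=\E a_{t,v}>0$. We also assume $a_{t,v}>0$ almost surely when $v$ is internal, so that all splits are observed. Leaves may take the value zero.

Let $c_v=\mathrm{Var}(a_{t,v})/p_v^2$ and $A_{t,v}=\prod_{i\preceq v}a_{t,i}$, and define
\[
P_v=\prod_{i\preceq v}p_i,\qquad V_v=\prod_{i\preceq v}(1+c_i)-1,\qquad W_v=\sum_{i\preceq v}c_i,\qquad q_v=\Pr(A_{t,v}>0).
\]
Then $A_{t,v}$ has mean $P_v$ and variance $P_v^2V_v$. The regression coefficient of node $v$ is $\theta_v=P_v\theta_0$. An estimate of it has excess risk $r(\hat\theta_v)=(\hat\theta_v-\theta_v)^\top\Sigma(\hat\theta_v-\theta_v)$.

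{\bf Top-down estimator.} Let $\hat\theta_0$ be the OLS fit of the root, and let $\hat p_i=\frac1n\sum_ta_{t,i}$. The top-down estimator is $\hat\theta_v^{\mathbf t}=\hat\theta_0\prod_{i\preceq v}\hat p_i$.

{\bf Bottom-up learners.} A learner is \emph{bottom-up} if its estimate for each leaf $v$ depends on the data only through $(\x_t,y_{t,v})_{t\le n}$. It may be nonlinear, biased and randomized, and it may know the tree, $\Sigma$ and $\sigma$. Some restriction of this kind is needed for a separation, since a learner that reads all the leaves can reconstruct every series. We use two examples.
\begin{itemize}
\item The \emph{OLS estimator} $\hat\theta_v^{\mathbf b}$ regresses $y_{t,v}$ on $\x_t$. By linearity these fits are coherent.
\item The \emph{sign estimator} $\hat\theta_v^{\mathbf s}$ regresses $\sign(y_{t,v})$ on $\x_t$ over the first $\lfloor n/2\rfloor$ steps, with $\sign(0)=0$. Call the result $\hat e$, replacing it by a fixed nonzero vector if it vanishes. The estimator then regresses $y_{t,v}$ on the scalar $\hat e^\top\x_t$ over the remaining steps and returns $\hat e$ times the fitted slope.
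\end{itemize}

\section{Theoretical comparison of the two approaches}

We begin with finite-sample risks for these three estimators. The following theorem is proved in Appendix~\ref{app:exact}.

\begin{theorem}[Expected excess risks on an arbitrary tree]\label{thm:exact}
Let $n\ge d+2$ and $V_v^{(n)}=\prod_{i\preceq v}(1+c_i/n)-1$. At every node $v$,
\begin{align}
\E r(\hat\theta_v^{\mathbf b})&=P_v^2\left[(1+V_v)\frac{d\,\sigma^2}{n-d-1}+V_v\frac{(d+2)(n-2)}{(n+2)(n-d-1)}\rho^2\right],\label{eq:bu}\\
\E r(\hat\theta_v^{\mathbf t})&=P_v^2\left[(1+V_v^{(n)})\frac{d\,\sigma^2}{n-d-1}+V_v^{(n)}\rho^2\right].\label{eq:td}
\end{align}
In particular, $\E r(\hat\theta_v^{\mathbf t})<\E r(\hat\theta_v^{\mathbf b})$ whenever $V_v>0$. If $n\ge4d+4$, then at every leaf
\begin{equation}\label{eq:sign}
\E r(\hat\theta_v^{\mathbf s})\le\frac{CP_v^2}{n}\left[\rho^2e^{\sigma^2/\rho^2}\frac d{q_v}+(\sigma^2+\rho^2)V_v\right].
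\end{equation}
\end{theorem}

At depth one, \eqref{eq:td} is the top-down formula of Das et al., and the first term of \eqref{eq:bu} is their bottom-up lower bound.

To compare with all learners we use the local minimax risk. Fix an instance $(\theta_0,(Q_u))$ with Gaussian noise. Let $\mathcal N_\delta$ be the set of instances with the same tree, $\Sigma$ and noise law such that $|\theta_0'-\theta_0|\le\delta$ and $|dQ_u'/dQ_u-1|\le\delta$ for every $u$. Splits remain independent throughout $\mathcal N_\delta$. Define
\begin{equation}\label{eq:lam}
\cR^{\rm all}=\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ n\,\inf_{\hat\theta}\ \sup_{\mathcal N_\delta}\ \sum_{v\in\cB}\E r(\hat\theta_v).
\end{equation}
Define $\cR^{\rm bu}$ in the same way, with the infimum restricted to bottom-up learners. Our main result, proved in Appendix~\ref{app:main}, describes both quantities.

\begin{theorem}[Top-down against every bottom-up learner]\label{thm:main}
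On every tree and for all split laws,
\[
\cR^{\rm all}=\sum_{v\in\cB}P_v^2\big(d\sigma^2+W_v\rho^2\big),
\]
and the top-down estimator attains this value. Suppose in addition that $L=1$, or that each $Q_u$ is a Dirichlet law with arbitrary parameters. Then
\[
\sum_{v\in\cB}P_v^2\Big(\frac{d\sigma^2}{q_v}+V_v\rho^2\Big)\ \le\ \cR^{\rm bu}\ \le\ C_{\rho/\sigma}\sum_{v\in\cB}P_v^2\Big(\frac{d\sigma^2}{q_v}+V_v\rho^2\Big),
\]
where $C_{\rho/\sigma}$ depends only on $\rho/\sigma$. The sign estimator satisfies the upper bound.
\end{theorem}

Fitting leaves separately therefore has two costs. Zeros in a leaf series replace $d$ by $d/q_v$. Depth replaces the sum $\sum c_i$ by $\prod(1+c_i)-1$.

The set $\mathcal N_\delta$ contains split laws that are not Dirichlet, so one might hope to avoid the second cost by assuming a Dirichlet model. On deep trees this assumption leaves the lower bound essentially unchanged. Define $\cR^{\rm bu}_{\Dir}$ like $\cR^{\rm bu}$, but take the supremum over instances whose splits are exactly Dirichlet, with $\theta_0$ and all Dirichlet parameters within $\delta$ of the given ones. The next theorem is proved in Appendix~\ref{app:param}.

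\begin{theorem}[Bottom-up learners that know the Dirichlet model]\label{thm:param}
Fix $b\ge2$ and $\alpha>0$. There are $C_0,\kappa>0$, depending only on $b$ and $\alpha$, such that on the complete $b$-ary tree of depth $L$ with all splits $\Dir(\alpha,\dots,\alpha)$,
\[
\cR^{\rm bu}_{\Dir}\ge\frac1K\Big[d\sigma^2+\big(1-C_0e^{-\kappa L}\big)\big((1+c)^L-1\big)\rho^2\Big],\qquad c=\frac{b-1}{b\alpha+1}.
\]
Over the same neighborhoods, the top-down estimator achieves $(d\sigma^2+Lc\rho^2)/K$.
\end{theorem}

Specializing to the split law of Das et al.\ gives the table in the introduction. The calculation is in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor}
On the complete $b$-ary tree of depth $L$, let all splits be $\Dir(1/b,\dots,1/b)$, let the noise be Gaussian, and let $\rho=\sigma$. Then, with absolute implied constants,
\[
\frac{\cR^{\rm bu}}{\cR^{\rm all}}=\Theta\left(\frac{d+((b+1)/2)^L}{d+bL}\right).
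\]
The ratio is $\Theta(1)$ for $L=1$. It is $K^{1-o(1)}$ for $b=L\to\infty$ and $d\le L^2$. When $\rho=\sigma$, it is at most $4K$ for every tree and all split laws.
\end{corollary}

At depth one, zeros can still force a gap. If each time step assigns the whole parent to one uniformly chosen child, then $q_v=1/K$ and $c_v=K-1$. For $\rho=\sigma$, Theorem~\ref{thm:main} then gives the ratio $\Theta(\min(K,d))$ against every bottom-up learner.

{\bf Predicted proportions.} We now allow the splits to depend on the past. The pair $(\x_t,\eta_t)$ is as before and is independent of the past. Given the past and $\x_t$, the noise $\eta_t$ and the splits of the different families are independent. The conditional split laws are otherwise arbitrary, with internal proportions still positive.

Let $p_{t,v}$ be the conditional mean of $a_{t,v}$, and let $P_{t,v}=\prod_{i\preceq v}p_{t,i}$. A \emph{rule} for a family maps $t$, the past and $\x_t$ to a point of the open simplex. We assume that the conditional means in family $u$ are given by an unknown member of a known finite class $\cG_u$ of rules. For example, networks of a fixed architecture stored in $k$ bits have $\log|\cG_u|\le k\log 2$. A forecast $\hat y_{t,v}$ may use the past and $\x_t$, and we measure
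\[
\bar R=\frac1n\sum_{t=n+1}^{2n}\sum_{v\in\cB}\E\big(\hat y_{t,v}-P_{t,v}\theta_0^\top\x_t\big)^2 .
\]
A bottom-up forecast uses only the covariates and the past of its own leaf. Appendix~\ref{app:pred} proves the following.

\begin{theorem}[Excess risk comparison for predicted proportions]\label{thm:pred}
\leavevmode
\begin{enumerate}
\item[(i)] Let $n\ge2d+2$ and $H\ge1$. Suppose that $\log|\cG_u|\le H$ for all $u$, and that $P_{t,v}\le\Lambda/K$ for all $t$ and all leaves $v$, with $\Lambda$ known. There is a coherent top-down forecaster with
\[
\bar R\le\frac{C\Lambda}{Kn}\big(d\sigma^2+\Lambda LH\rho^2\log n\big).
\]
The factor $\log n$ can be dropped if the rules do not use the current covariate $\x_t$.
\item[(ii)] Take the complete $b$-ary tree of depth $L$, and let $V=((b+1)/2)^L-1$. Let $m\ge1$, and let $n\ge mK^4$ be a multiple of $m$. There are classes of rules that depend only on $t\bmod m$, with $H=bm$ and $\Lambda=2$, such that every bottom-up forecaster has
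\[
\bar R\ge\frac{mV\rho^2}{64Kn}
\]
on some instance satisfying these assumptions.
\end{enumerate}
\end{theorem}

For $\rho=\sigma$ and $n\ge2d+2$, the ratio of the two bounds is $\Omega\big(mV/(d+bLm)\big)$. This is $\Omega(V/(bL))$ once $m\ge d$. The case $m=1$ gives a finite-sample separation in the i.i.d.\ model.

\section{Conclusion}

In the proportions model, estimating the root and each family's split separately is asymptotically optimal. With Dirichlet splits, the unavoidable cost of working leaf by leaf comes from depth, because the relative second moments of the splits multiply along each path. The separation extends to proportions predicted from the past.

Theorems~\ref{thm:main} and~\ref{thm:param} let $n\to\infty$ on a fixed tree, and we have not optimized the threshold $mK^4$ in Theorem~\ref{thm:pred}. The exact value of $\cR^{\rm bu}$, including its behavior at extreme signal-to-noise ratios, remains open. So does the case of splits that are dependent across levels.

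\appendix

\section{Related Work}\label{app:related}

{\bf Hierarchical forecasting:} The closest work is \citet{das}, to whom the model, the depth-one estimators and the depth-one case of \eqref{eq:td} are due. \citet{yang} prove upper bounds for i.i.d.\ data with additive noise independent of the covariates, which is a different noise model. \citet[Proposition 2]{nguyen} note that OLS fits on common regressors are already coherent. Any reconciliation that leaves coherent forecasts unchanged, such as MinT \citep{mint}, therefore has risk \eqref{eq:bu} when applied to these fits.

{\bf Products of averages:} The variance formulas behind $V_v$ and $V_v^{(n)}$ are classical \citep{goodman}. \citet{kuntz} show that a product of averages can be exponentially more accurate than an average of products. That is a comparison of two estimators, whereas our lower bounds cover every estimator that observes the product.

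{\bf Proof techniques:} The sign estimator uses the observation of \citet{brillinger} that OLS with Gaussian covariates recovers a direction through a nonlinear link. The lower bounds use conditional scores \citep{vdv}, the van Trees inequality \citep{gill} and Assouad's method \citep{tsybakov}. Matching moments is a standard way to build hard alternatives \citep{lepski}. Laguerre expansions have been used for density estimation under multiplicative beta noise \citep{belomestny}. Theorem~\ref{thm:pred}(i) applies the standard exponential-weights argument \citep{barron,cbl} to each family. We know of no earlier version of Lemmas~\ref{lem:tilt} and~\ref{lem:approx}.

\section{Proofs}

By a linear change of covariates we take $\Sigma=I$ throughout.

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Rotate so that $\theta_0=\rho e_1$. Fix a node $v$ and drop its index. Write the design matrix as $[z\ X']$, where $z$ is its first column.

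\begin{lemma}\label{lem:ols}
Fix $z\neq0$ and $\xi$ in $\R^n$, with $n\ge d+2$, and let $\Pi=I-zz^\top/|z|^2$. Let $X'$ be a standard Gaussian $n\times(d-1)$ matrix. The OLS coefficient $\hat\beta$ of $\xi$ on $[z\ X']$ satisfies
\[
\E|\hat\beta|^2=\frac{(z^\top\xi)^2}{|z|^4}+\frac{d-1}{(n-1)(n-d-1)}\big(1+|z|^{-2}\big)|\Pi\xi|^2 .
\]
\end{lemma}

\begin{proof}
Write $\hat\beta=(\hat\beta_1,\hat\beta')$. By the normal equations, $\hat\beta'$ is the OLS coefficient of $\Pi\xi$ on $\Pi X'$, and $\hat\beta_1=z^\top(\xi-X'\hat\beta')/|z|^2$. The matrix $\Pi X'$ is standard Gaussian on $z^\perp$. Rotation invariance and the inverse-Wishart mean give
\[
\E|\hat\beta'|^2=\frac{|\Pi\xi|^2}{n-1}\cdot\frac{d-1}{n-d-1}.
\]
The vector $X'^\top z\sim N(0,|z|^2I)$ is independent of $\Pi X'$. Hence $\E\hat\beta_1^2=(z^\top\xi)^2/|z|^4+\E|\hat\beta'|^2/|z|^2$.
\end{proof}

\subsubsection{Excess risk of bottom-up least squares}

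Apply Lemma~\ref{lem:ols} to $\xi_t=y_{t,v}-P\rho z_t=(A_t-P)\rho z_t+A_t\eta_t$. Given $z$, these variables are independent and centered, with variances $P^2[(1+V)\sigma^2+V\rho^2z_t^2]$. The risk is linear in these variances, so we treat the two parts separately.

We have $\E|z|^{-2}=1/(n-2)$. Also, $\sum_tz_t^4/|z|^4$ is independent of $|z|$ and has mean $3/(n+2)$. Variances equal to $1$ therefore contribute
\[
\frac1{n-2}+\frac{d-1}{n-d-1}\cdot\frac{n-1}{n-2}=\frac d{n-d-1},
\]
and variances equal to $z_t^2$ contribute
\[
\frac3{n+2}+\frac{d-1}{(n-1)(n-d-1)}\,(n+1)\Big(1-\frac3{n+2}\Big)=\frac{(d+2)(n-2)}{(n+2)(n-d-1)}.
\]
This proves \eqref{eq:bu}. The calculation is also valid for $\rho=0$.

\subsubsection{Excess risk of the top-down estimator}

The averages $\hat p_i$ along a path are independent of each other and of $\hat\theta_0$. Their product $\hat P$ has mean $P$ and second moment $P^2(1+V^{(n)})$. The root fit is unbiased, with $\E|\hat\theta_0|^2=\rho^2+d\sigma^2/(n-d-1)$. The risk is thus $\E\hat P^2\,\E|\hat\theta_0|^2-P^2\rho^2$, which is \eqref{eq:td}.

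Expanding the product shows that $V^{(n)}\le V/n$. The coefficient of $V\rho^2$ inside the bracket of \eqref{eq:bu} is at least $3/(n+2)>1/n$. This gives the strict comparison.

\subsubsection{Excess risk of the sign estimator}

Let $N=\lfloor n/2\rfloor\ge2d+2$ and $s_t=\sign(y_{t,v})=\mathbf 1\{A_t>0\}\sign(\rho z_t+\eta_t)$. Integrating over $z_t$ and then using Jensen's inequality gives
\[
\mu:=\E[s_tz_t]=q\sqrt{2/\pi}\;\E e^{-\eta_t^2/(2\rho^2)}\ge q\sqrt{2/\pi}\,e^{-\sigma^2/(2\rho^2)}.
\]
Apply Lemma~\ref{lem:ols} to the first $N$ steps with $\xi=s-\mu z$, so that $\hat\beta=\hat e-\mu e_1$.

The bound $|\Pi\xi|^2\le|s|^2=\sum_t\mathbf 1\{A_t>0\}$ has a right side independent of $z$. So the second term of the lemma has mean at most $4dq/N$. The variables $z_t\xi_t$ are i.i.d.\ and centered, with second moment at most $2q+6\mu^2\le6q$. So the first term, restricted to the event $|z|^2\ge N/2$, has mean at most $24q/N$. By Chebyshev's inequality that event fails with probability at most $8/N$.

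The angle $\phi$ between $\hat e$ and $e_1$ satisfies $\sin^2\phi\le\min(1,|\hat\beta|^2/\mu^2)$. Therefore
\[
\E\sin^2\phi\le\frac8N+\frac{28dq}{N\mu^2}\le Ce^{\sigma^2/\rho^2}\frac d{qn}.
\]

Now condition on $\hat e$. On the remaining steps, the root follows a one-dimensional linear model in $\hat e^\top\x_t/|\hat e|$. Its slope is $\rho\cos\phi$, and its noise is independent of the regressor, with variance $\sigma^2+\rho^2\sin^2\phi$. By \eqref{eq:bu} with $d=1$, the mean squared error along $\hat e$ is at most $CP^2(1+V)(\sigma^2+\rho^2)/n$. The squared error orthogonal to $\hat e$ is $P^2\rho^2\sin^2\phi$. Adding the two and using $\sigma^2+\rho^2\le\rho^2e^{\sigma^2/\rho^2}$ gives \eqref{eq:sign}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

As $\delta\downarrow0$, the quantities $p_v,c_v,q_v,\rho$ converge uniformly over $\mathcal N_\delta$. Also $nV_v^{(n)}\to W_v$, uniformly for bounded $c_i$. Both upper bounds therefore follow from Theorem~\ref{thm:exact}. It remains to prove the lower bounds.

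\subsubsection{Reduction to conditional scores}

We embed the splits in a finite-dimensional model of one of two kinds. In the first, $dQ_u'/dQ_u=1+\sum_k\epsilon_{u,k}g_{u,k}$ for finitely many bounded centered functions $g_{u,k}$. In the second, the splits are Dirichlet and their parameters vary. In both, $\theta_0$ varies freely. The \emph{score} of a direction is the derivative, in that direction, of the log-likelihood of one time step. We omit the time index.

For unrestricted learners, let $T_v$ be the collection of all splits and let $\iota_v=1$. For bottom-up learners, let $T_v=A_v$ and $\iota_v=\mathbf 1\{A_v>0\}$. Put $\bar q_v=\E\iota_v$.

\begin{lemma}\label{lem:vt}
For each leaf $v$, choose a direction in the split parameters, with score $G_v$. Let $J_v$ be the squared $L^2$ norm of the projection of $A_v/P_v-1$ onto the span of $S_v=\E[G_v\mid T_v]$. Then, for every neighborhood $O$ of the given parameter,
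\[
\liminf_{n\to\infty}\,n\inf_{\hat\theta}\sup_O\sum_{v\in\cB}\E r(\hat\theta_v)\ge\sum_{v\in\cB}P_v^2\Big(\frac{d\sigma^2}{\bar q_v}+J_v\rho^2\Big).
\]
\end{lemma}

\begin{proof}
Give the estimator for leaf $v$ the $n$ copies of $Z_v=(\x,T_v,\iota_vy_0)$. These determine all the data it may use.

Let $\ell_\xi$ be the likelihood ratio of one full time step at parameter $\xi$, relative to the given instance. In both kinds of model it is positive and smooth in $\xi$. Near the given parameter, $\ell_\xi$ and $|\nabla\ell_\xi|^2/\ell_\xi$ are bounded by one integrable function. The likelihood ratio of $Z_v$ is $\E[\ell_\xi\mid Z_v]$, so its score is the conditional expectation of the full score. Its Fisher information in a direction $h$ is
\[
I_h(\xi)=\E\big[\E(\partial_h\ell_\xi\mid Z_v)^2/\E(\ell_\xi\mid Z_v)\big].
\]
This is continuous in $\xi$, by Cauchy--Schwarz and dominated convergence.

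Take a prior density $\chi^2$, with $\chi$ smooth and supported in a small ball inside $O$. For a smooth real function $\psi(\xi)$, the van Trees inequality \citep{gill} states that every estimator satisfies
\[
\int\E_\xi(\hat\psi-\psi)^2\chi^2\ge\frac{\big(\int\partial_h\psi\;\chi^2\big)^2}{n\int I_h\,\chi^2+4\int(\partial_h\chi)^2}.
\]
Rescale the direction chosen for $v$ so that $S_v$ equals the projection in the statement. Then $\E S_v^2=\E[S_vA_v/P_v]=J_v$, and $P_v$ has derivative $P_vJ_v$ in this direction.

For $\psi=P_v\theta_{0,j}$, let $h$ move $\theta_{0,j}$ at rate $\sigma^2/\bar q_v$ and move the splits along the chosen direction at rate $\theta_{0,j}$. At the given instance, the score of $Z_v$ is $\iota_vx_j\eta/\bar q_v+\theta_{0,j}S_v$. Hence
\[
I_h=\sigma^2/\bar q_v+\theta_{0,j}^2J_v,\qquad\partial_h\psi=P_vI_h .
\]
The prior is the same for all pairs $(v,j)$, so the inequalities can be added. Multiply by $n$, let $n\to\infty$, and then shrink the ball. The bound becomes $\sum_{v,j}P_v^2(\sigma^2/\bar q_v+\theta_{0,j}^2J_v)$, as claimed.
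\end{proof}

For unrestricted learners, take $G_v=\sum_{i\preceq v}(a_i/p_i-1)$. Then $\E G_v^2=\E[G_vA_v/P_v]=W_v$, so $J_v=W_v$. This proves the formula for $\cR^{\rm all}$. For bottom-up learners with $L=1$, the same choice gives $J_v=V_v$.

\subsubsection{Lower bound for Dirichlet splits}

Along a path, the proportions are independent variables $B_j\sim\mathrm{Beta}(\alpha_j,\beta_j)$. Write $\gamma_j=\alpha_j+\beta_j$, $p_j=\alpha_j/\gamma_j$, $A=\prod_jB_j$ and $P=\E A$. The density of $-\log B_j$ on $(0,\infty)$ and its Laplace transform are
\begin{equation}\label{eq:beta}
f_j(\tau)\propto e^{-\alpha_j\tau}(1-e^{-\tau})^{\beta_j-1},\qquad M_j(s)=\E B_j^s=\frac{\Gamma(\alpha_j+s)\Gamma(\gamma_j)}{\Gamma(\alpha_j)\Gamma(\gamma_j+s)}.
\end{equation}
In particular,
\begin{equation}\label{eq:ratio}
\frac{M_j(s+1)}{p_jM_j(s)}=\frac1{p_j}\Big(1-\frac{\beta_j}{\gamma_j+s}\Big)=1+\frac{\beta_j}{\alpha_j}\cdot\frac s{s+\gamma_j}.
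\end{equation}

\begin{lemma}\label{lem:tilt}
Number the factors so that $\alpha_1=\min_j\alpha_j$. There is a bounded function $g$ with
\[
\E[g(B_1)\mid A]=A/P-1 .
\]
If there are $L$ identically distributed factors with mean $p$, then $|g|\le(2/p)^L$.
\end{lemma}

\begin{proof}
The function \eqref{eq:ratio} is the Laplace transform of the signed measure $\mu_j=p_j^{-1}(\delta_0-\beta_je^{-\gamma_jx}dx)$ on $[0,\infty)$. Let $\mu$ be the convolution of all the $\mu_j$, and define
\[
1+g(e^{-\tau})=\frac{(f_1*\mu)(\tau)}{f_1(\tau)} .
\]
To bound $g$, consider
\[
\frac{(f_1*e^{-\gamma_j\,\cdot})(\tau)}{f_1(\tau)}=(1-e^{-\tau})^{1-\beta_1}\int_0^\tau e^{-(\gamma_j-\alpha_1)(\tau-x)}(1-e^{-x})^{\beta_1-1}dx .
\]
We have $\gamma_j>\alpha_j\ge\alpha_1$. The ratio is continuous, tends to $0$ as $\tau\to0$, and tends to $1/(\gamma_j-\alpha_1)$ as $\tau\to\infty$. So it is at most some finite $C_j$. Convolving a function $\varphi$ with $\mu_j$ thus multiplies $\sup|\varphi|/f_1$ by at most $(1+\beta_jC_j)/p_j$. Hence $g$ is bounded.

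For identical factors, the displayed ratio equals $(1-e^{-\tau})/\beta_1$. The first convolution then gives $e^{-\tau}f_1/p$, and each later one costs a factor of at most $2/p$. So $|1+g|\le2^{L-1}p^{-L}$, which gives the stated bound.

Finally, \eqref{eq:ratio} shows that for every $s\ge0$,
\[
\E\big[(1+g(B_1))A^s\big]=\prod_jM_j(s)\prod_j\frac{M_j(s+1)}{p_jM_j(s)}=\E\big[(A/P)A^s\big].
\]
Uniqueness of Laplace transforms gives the conditional expectation.
\end{proof}

The function $g(B_1)$ is bounded and centered, and it depends on the split of one family. Include one such function for each leaf in a model of the first kind. Lemma~\ref{lem:vt} then applies with $S_v=A_v/P_v-1$ and $J_v=V_v$. This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem~\ref{thm:param}}\label{app:param}

The top-down claim follows from \eqref{eq:td}. For the lower bound we may assume that $L$ is large, since smaller $L$ are covered by Lemma~\ref{lem:vt} with $G_v=0$ and a larger $C_0$. Constants in this subsection depend on $b$ and $\alpha$.

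Each path has $L$ factors with law $\mathrm{Beta}(\alpha,\beta)$, where $\beta=(b-1)\alpha$. Put $\gamma=b\alpha$ and $V=(1+c)^L-1$, and note that $\beta/\alpha=c(1+\gamma)$. Let $f$ be the density of $-\log A$, extended by zero to the negative axis, and let $M(s)=\E A^s$. A hat denotes the Laplace transform, and $\|\cdot\|_f$ is the norm of $L^2(f)$. We identify functions of $A$ with functions of $-\log A$.

For an integrable function $\nu$ on $(0,\infty)$, define
\begin{equation}\label{eq:Snu}
S_\nu=\hat\nu(0)-\frac{\nu*f}f,\qquad\text{equivalently}\qquad\E[S_\nu A^s]=M(s)\big(\hat\nu(0)-\hat\nu(s)\big)\quad(s\ge0).
\end{equation}
We first approximate $A/P-1$ by a function $S_\nu$ of a special form. We then show that this $S_\nu$ is a limit of conditional scores in the Dirichlet model.

Both steps use a shift bound, which we state for general beta factors. Let $\bar\alpha=\max_j\alpha_j$ and $b_j=\min(\beta_j,1)$. If $\sum_jb_j\ge1$, which holds here for large $L$, then
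\begin{equation}\label{eq:shift}
f(\tau)\le e^{\bar\alpha x}f(\tau+x)\qquad(\tau,x>0).
\end{equation}
Indeed, by \eqref{eq:beta}, $f_j(\tau)=e^{-\bar\alpha\tau}\tau^{b_j-1}\chi_j(\tau)$ with $\chi_j$ positive and nondecreasing. Writing the convolution as an integral over the simplex $\Delta$ gives
\begin{equation}\label{eq:simplex}
e^{\bar\alpha\tau}f(\tau)=\tau^{\sum_jb_j-1}\int_\Delta\prod_jz_j^{b_j-1}\chi_j(\tau z_j)\,dz,
\end{equation}
and the right side is nondecreasing in $\tau$.

\subsubsection{Approximating the least favorable score}

Let $\omega(x)=x/(1-e^{-x})$, so that $1\le\omega(x)\le1+x$.

\begin{lemma}\label{lem:approx}
For large $L$ there is a polynomial $R$ of degree at most $L-2$ such that $\nu(x)=\omega(x)R(x)e^{-\gamma x}$ satisfies
\[
\|S_\nu-(A/P-1)\|_f^2\le C_0e^{-\kappa L}V .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: expansion of the target.} Let $D_k$ be the $k$-th elementary symmetric polynomial in the variables $B_j/p_j-1$. Then $A/P-1=\sum_{k=1}^LD_k$, and the terms are orthogonal. Let $(\pi_k)$ be the binomial distribution with parameters $L$ and $\bar c=c/(1+c)$, and let $w=s/(s+\gamma)$. Independence and \eqref{eq:ratio} give
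\begin{equation}\label{eq:Dk}
\E D_k^2=\binom Lkc^k=(1+V)\pi_k,\qquad\E[D_kA^s]=h_kw^kM(s),
\end{equation}
where $h_k=\binom Lk(\beta/\alpha)^k=(1+V)\pi_k(1+\gamma)^k$.

Fix $\varepsilon>0$ with $\bar c+3\varepsilon<1$ and $9\varepsilon\le\bar c(1-\bar c)\log(1+\gamma)$. Put $k_1=\lceil(\bar c+\varepsilon)L\rceil$ and $k_2=\lceil(\bar c+2\varepsilon)L\rceil$. For large $L$ we have $k_1<k_2\le L-1$.

\emph{Step 2: a Laguerre representation.} Let $\cH=L^2((0,\infty),e^{\gamma x}dx)$. With $\mathrm{Lag}_k$ the Laguerre polynomials, the functions $\lambda_k(x)=\sqrt\gamma\,\mathrm{Lag}_k(\gamma x)e^{-\gamma x}$, $k\ge0$, form an orthonormal basis of $\cH$. They satisfy
\begin{equation}\label{eq:lag}
\hat\lambda_k(s)=\gamma^{-1/2}(1-w)w^k,\qquad\gamma x\lambda_k=(2k+1)\lambda_k-(k+1)\lambda_{k+1}-k\lambda_{k-1}.
\end{equation}
Define $\nu_*=\sqrt\gamma\sum_{k=1}^{k_1}h_k\sum_{j<k}\lambda_j$. Then $\hat\nu_*(0)-\hat\nu_*(s)=\sum_{k=1}^{k_1}h_kw^k$. Comparing \eqref{eq:Snu} with \eqref{eq:Dk} shows that $S_{\nu_*}=\E[\sum_{k=1}^{k_1}D_k\mid A]$. Conditional expectation is a contraction, so Hoeffding's inequality gives
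\begin{equation}\label{eq:trunc}
\|S_{\nu_*}-(A/P-1)\|_f^2\le(1+V)\sum_{k>k_1}\pi_k\le(1+V)e^{-2\varepsilon^2L}.
\end{equation}
By the triangle inequality, $\|\nu_*\|_\cH\le\sqrt{\gamma L}\,(1+V)(1+\gamma)^{k_1}$.

\emph{Step 3: matching moments.} Let $\mathcal E=\mathrm{span}(\lambda_0,\dots,\lambda_{k_2-1})$, which contains $\nu_*$. Consider the operator on $\mathcal E$ that multiplies by $\omega$ and then projects orthogonally onto $\mathcal E$. It is symmetric, and it is at least the identity because $\omega\ge1$. So there is $\nu_0\in\mathcal E$ with $\|\nu_0\|_\cH\le\|\nu_*\|_\cH$ such that the projection of $\nu=\omega\nu_0$ onto $\mathcal E$ is $\nu_*$.

This $\nu$ has the required form, since $k_2-1\le L-2$. The recurrence in \eqref{eq:lag} and the bound $\omega\le1+x$ give
\[
\|\nu-\nu_*\|_\cH\le\|\nu\|_\cH\le(1+4L/\gamma)\|\nu_*\|_\cH .
\]

\emph{Step 4: the remainder has a small score.} Write $\nu-\nu_*=\sum_{j\ge k_2}t_j\lambda_j$, and define $\varphi=\sum_{j\ge k_2}t_j\lambda_{j-k_2}$. Then $\|\varphi\|_\cH=\|\nu-\nu_*\|_\cH$. For each $s\ge0$ the Laplace transform at $s$ is a continuous functional on $\cH$, so \eqref{eq:lag} gives $\hat\nu-\hat\nu_*=w^{k_2}\hat\varphi$. This vanishes at $s=0$.

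Let $F=\E[D_{k_2}\mid A]/h_{k_2}$. By \eqref{eq:Dk}, the function $fF$ has Laplace transform $w^{k_2}M$, and
\[
\|F\|_f\le(1+\gamma)^{-k_2}\big((1+V)\pi_{k_2}\big)^{-1/2}.
\]
Comparing transforms gives $S_\nu-S_{\nu_*}=-(\varphi*(fF))/f$. By \eqref{eq:shift},
\[
\Big\|\frac{(fF)(\cdot-x)}f\Big\|_f^2=\int_0^\infty\frac{f(\tau)^2F(\tau)^2}{f(\tau+x)}\,d\tau\le e^{\alpha x}\|F\|_f^2 .
\]
Minkowski's inequality, followed by Cauchy--Schwarz with $\gamma-\alpha=\beta$, now yields
\[
\|S_\nu-S_{\nu_*}\|_f\le\|F\|_f\int_0^\infty|\varphi(x)|e^{\alpha x/2}dx\le\frac{\|F\|_f\|\varphi\|_\cH}{\sqrt\beta}\le CL^{3/2}\sqrt{1+V}\,\frac{(1+\gamma)^{k_1-k_2}}{\sqrt{\pi_{k_2}}}.
\]
The binomial probabilities satisfy $\pi_k\ge(L+1)^{-1}e^{-L\,\KL(k/L\,\|\,\bar c)}$. For $L\ge1/\varepsilon$, our choice of $\varepsilon$ gives
\[
\KL(k_2/L\,\|\,\bar c)\le\frac{(k_2/L-\bar c)^2}{\bar c(1-\bar c)}\le\frac{9\varepsilon^2}{\bar c(1-\bar c)}\le\varepsilon\log(1+\gamma).
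\]
Since $k_2-k_1\ge\varepsilon L-1$, we obtain $\|S_\nu-S_{\nu_*}\|_f\le CL^2\sqrt{1+V}\,(1+\gamma)^{-\varepsilon L/2}$. Together with \eqref{eq:trunc} and $1+V\le(1+1/c)V$, this proves the lemma.
\end{proof}

\subsubsection{Realizing the score in the Dirichlet model}

For small $\zeta>0$, give each family at depth $j=0,\dots,L-1$ the symmetric Dirichlet law with total parameter $\gamma_j=\gamma+j\zeta$. Write $f_\zeta$ and $M_\zeta$ for the resulting $f$ and $M$. Every leaf still has $P=1/K$.

Let $x_\zeta=(1-e^{-\zeta x})/\zeta\in[0,x]$, and let $R$ and $\nu$ come from Lemma~\ref{lem:approx}. Since $xR(x)$ has degree at most $L-1$, there are real numbers $r_j$ with
\[
x_\zeta R(x_\zeta)=\sum_{j=0}^{L-1}r_je^{-j\zeta x}.
\]
Fix a leaf. In the depth-$j$ family on its path, decrease the parameter of one child off the path at rate $r_j$. This changes $\gamma_j$ and leaves $\alpha_j$ fixed. The digamma function $\Psi$ satisfies
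\[
\Psi(\gamma_j+s)-\Psi(\gamma_j)=\int_0^\infty(1-e^{-sx})\frac{e^{-\gamma_jx}}{1-e^{-x}}\,dx .
\]
By \eqref{eq:beta}, the derivative of $\log M_\zeta(s)$ in this direction is therefore $\hat\nu_\zeta(0)-\hat\nu_\zeta(s)$, where
\[
\nu_\zeta(x)=\frac{x_\zeta R(x_\zeta)e^{-\gamma x}}{1-e^{-x}} .
\]
As in \eqref{eq:Snu}, the conditional score given $A=e^{-\tau}$ is
\[
S^\zeta(\tau)=\int_0^\infty\nu_\zeta(x)\Big(1-\frac{f_\zeta(\tau-x)}{f_\zeta(\tau)}\Big)dx .
\]

Let $\zeta\downarrow0$ with $L$ fixed. Then $\nu_\zeta\to\nu$ pointwise, and $|\nu_\zeta(x)|$ is at most a fixed polynomial times $e^{-\gamma x}$. By \eqref{eq:shift}, the density ratio in the integral is at most $e^{(\alpha+\beta/2)x}$ for small $\zeta$. By \eqref{eq:simplex}, $f_\zeta\to f$ pointwise, and hence in $L^1$ by Scheff\'e's lemma. So the functions $S^\zeta$ are uniformly bounded and converge pointwise to $S_\nu$.

In the perturbed instance, the quantity $J_v$ of Lemma~\ref{lem:vt} satisfies
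\[
J_v\ge\|A/P-1\|_{f_\zeta}^2-\|S^\zeta-(A/P-1)\|_{f_\zeta}^2 .
\]
The right side tends to $V-\|S_\nu-(A/P-1)\|_f^2\ge(1-C_0e^{-\kappa L})V$. For any $\delta>0$ and all small $\zeta$, the perturbed instance lies in the interior of the $\delta$-neighborhood. Apply Lemma~\ref{lem:vt} at that instance, and then let $\zeta\downarrow0$. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

A coordinate of $\Dir(1/b,\dots,1/b)$ has mean $1/b$ and variance $(b-1)/(2b^2)$, so $c_i=(b-1)/2$. Every leaf has $P_v=1/K$, $q_v=1$, $W_v=L(b-1)/2$ and $V_v=((b+1)/2)^L-1$. Theorem~\ref{thm:main} gives the ratio. For $b=L$ and $d\le L^2$, it is $\Omega(K/(2^LL^2))$ with $K=L^L$.

On any tree, $\sum_{v\in\cB}P_v^2(1+V_v)=\E\sum_{v\in\cB}A_v^2\le1$ and $\sum_{v\in\cB}P_v^2\ge1/K$. For $\rho=\sigma$, equation \eqref{eq:bu} thus gives $\cR^{\rm bu}\le(2d+2)\sigma^2$, while $\cR^{\rm all}\ge d\sigma^2/K$. The ratio is at most $4K$. \qed

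\subsection{Proof of Theorem~\ref{thm:pred}}\label{app:pred}

\subsubsection{Excess risk of the top-down forecaster}

In family $u$ at time $t$, give the rule $g\in\cG_u$ the weight $\prod_{s<t}\prod_{v\in\cL(u)}g_{s,v}^{a_{s,v}}$, where $g_{s,v}$ is its prediction at time $s$. Let $\hat p_{t,v}$ be the weighted average of the $g_{t,v}$. Let $\hat P_t$ be the probability vector on the leaves with $\hat P_{t,v}=\prod_{i\preceq v}\hat p_{t,i}$.

Among probability vectors with entries at most $\Lambda/K$, let $\tilde P_t$ minimize $|\tilde P_t^{1/2}-\hat P_t^{1/2}|$, with square roots taken entrywise. Forecast $\hat y_{t,v}=\tilde P_{t,v}\hat\theta_0^\top\x_t$ at the leaves, where $\hat\theta_0$ is fitted on the first $n$ steps, and extend by summation.

Let $Z_t$ be the total weight in family $u$ after time $t$. A weighted geometric mean is concave, so $Z_t/Z_{t-1}\le\prod_v\hat p_{t,v}^{a_{t,v}}$. Also $Z_0=|\cG_u|$, and $Z_{2n}$ is at least the weight of the true rule. Hence
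\[
\sum_{t\le2n}\sum_{v\in\cL(u)}a_{t,v}\log\frac{p_{t,v}}{\hat p_{t,v}}\le H .
\]
Take expectations, conditioning the $t$-th term on the past and $\x_t$. The negative parts are integrable because $p\log^+(\hat p/p)\le\hat p$. We obtain $\sum_{t\le 2n}\E\,\KL_{t,u}\le H$, where $\KL_{t,u}=\sum_{v\in\cL(u)}p_{t,v}\log(p_{t,v}/\hat p_{t,v})$.

If $u$ has $K_u$ leaves below it, then $P_{t,u}\le\Lambda K_u/K$. Moreover $\sum_uK_u\le LK$, where $u$ ranges over internal nodes. The chain rule $\KL(P_t\|\hat P_t)=\sum_uP_{t,u}\KL_{t,u}$ therefore gives
\[
\sum_{t\le2n}\E\,\KL(P_t\|\hat P_t)\le\Lambda LH .
\]
Let $\Delta_t=|\tilde P_t-P_t|^2$. The vector $P_t$ is feasible in the definition of $\tilde P_t$, so
\[
\Delta_t\le\frac{4\Lambda}K\big|\tilde P_t^{1/2}-P_t^{1/2}\big|^2\le\frac{16\Lambda}K\big|\hat P_t^{1/2}-P_t^{1/2}\big|^2\le\frac{16\Lambda}K\,\KL(P_t\|\hat P_t).
\]
Thus $\sum_{t\le2n}\E\Delta_t\le16\Lambda^2LH/K$. Since $|\tilde P_t|^2\le\Lambda/K$,
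\[
\bar R\le\frac{2\Lambda}K\cdot\frac{d\sigma^2}{n-d-1}+\frac2n\sum_{t=n+1}^{2n}\E\big[\Delta_t(\theta_0^\top\x_t)^2\big].
\]
If the rules ignore $\x_t$, the last expectation equals $\rho^2\E\Delta_t$. In general, use $\Delta_t\le2\Lambda/K$ and the bound $\E(z^2-2\log n)_+\le2/n$ for a standard Gaussian $z$. The expectation is then at most $\rho^2\big(2\log n\cdot\E\Delta_t+4\Lambda/(Kn)\big)$. Since $\Lambda,L,H\ge1$, part (i) follows.

\subsubsection{Excess risk of every bottom-up forecaster}

Start from $\Dir(1/b,\dots,1/b)$ in every family, and call this the base law. Let $g$ be the function of Lemma~\ref{lem:tilt}, applied to the last factor of a path. Put $\epsilon^2=m/(32Vn)$.

Draw independent uniform signs $s_{v,k}$, one for each leaf $v$ and each residue $k$ modulo $m$. At times $t\equiv k$, give each family $u$ whose children are leaves the density
\[
1+\epsilon\sum_{v\in\cL(u)}s_{v,k}\,g(a_v)
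\]
with respect to its base law. Given the signs, all splits are independent across families and times.

We have $b|g|\le b(2b)^L\le2K^2$. Also $\epsilon\le1/(4K^2)$, because $V\ge1/2$ and $n\ge mK^4$. So each density lies in $[1/2,3/2]$, and $P_{t,v}\le2/K$. Each family has at most $2^{bm}$ possible rules. The assumptions therefore hold with $H=bm$ and $\Lambda=2$.

Fix a leaf $v$ and a time $t\equiv k$. Condition on all covariates, on the root series, and on all signs other than $s_{v,k}$. Reveal $A_{1,v},\dots,A_{2n,v}$ to the forecaster. Only $2n/m$ of these have a law that depends on $s_{v,k}$.

For each of those, the two possible densities relative to the base law are at least $1/2$. By Lemma~\ref{lem:tilt} they differ by $2\epsilon(KA_v-1)$. Their KL divergence is at most their $\chi^2$ divergence, which is at most $8\epsilon^2V$. The total KL divergence is thus at most $16\epsilon^2Vn/m=1/2$. By Pinsker's inequality, the total variation distance $\mathrm{TV}$ between the two laws of the data is at most $1/2$.

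The two values of $P_{t,v}$ differ by $2\epsilon\,\E[(KA_v-1)A_v]=2\epsilon V/K$, where the expectation is under the base law. The two targets therefore differ by $D=2\epsilon V|\theta_0^\top\x_t|/K$. For any real forecast, the two squared errors sum to at least $D^2/2$. Hence the risk averaged over $s_{v,k}$ is at least $\frac14D^2(1-\mathrm{TV})\ge D^2/8$.

Averaging over everything we conditioned on gives
\[
\E\big(\hat y_{t,v}-P_{t,v}\theta_0^\top\x_t\big)^2\ge\frac{\epsilon^2V^2\rho^2}{2K^2}=\frac{mV\rho^2}{64K^2n}.
\]
Sum over the $K$ leaves and average over $t$. Some choice of signs has risk at least this average, which proves part (ii). \qed

\end{document}
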